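# Necessary and sufficient graphical conditions for optimal adjustment sets in time series with hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphical theory of optimal adjustment assumes independent samples, yet it is applied to single autocorrelated time series. This paper determines when it survives there. For least squares in linear Gaussian time series with hidden confounding, a necessary and sufficient graphical criterion for the existence of an optimal adjustment set is proved. It covers every lag beyond the shortest one at which the cause can act. When the criterion holds, Runge's O-set is optimal. It fails in every graph of finite order satisfying our standing assumptions, even without hidden variables, where optimality always holds for independent samples. The O-set can be worse than the Adjust-set by a factor that grows linearly with the lag, and without hidden variables this factor is determined to leading order. A lag-augmented O-set restores both the link between variance and adjustment information and the advantage over the Adjust-set. For nonparametric estimators, every valid set is worse than some other valid set by an arbitrarily large factor.

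## 1 Introduction

Different valid adjustment sets identify the same causal effect with different precision, and one would like the causal graph to say which is best. In **previous work**, Henckel et al. (2022) showed that it always does in linear models without hidden variables. Rotnitzky and Smucler (2020) proved the same for nonparametric estimators. For hidden variables, Smucler et al. (2022) gave sufficient conditions. Runge (2021) then found necessary and sufficient conditions in terms of adjustment information, and constructed an O-set that is never worse than the Adjust-set of Perković et al. (2018). Kim et al. (2026) extended his criterion to nonparametric variances and joint interventions. Okubo (2026) showed that optimality can fail for other estimands.

All these results concern independent samples. Runge's O-set is distributed in the time series package Tigramite and is used for time series analysis (Runge et al., 2023). There the samples are overlapping windows of one trajectory, and the variance of an estimator contains covariances between windows.

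In econometrics these regressions are called local projections (Jordà, 2005). The closest earlier work is by Montiel Olea and Plagborg-Møller (2021). They showed that an extra lag of the controls removes serial correlation from the scores. They also showed that in a first-order autoregression this lag can either raise or lower the variance. Xu (2023) showed that local projections become efficient when the lag order of a vector autoregression diverges. These papers compare particular specifications. The question here is whether any of the valid sets of a given graph is best for all models.

The **main theoretical contribution** answers this question at all lags beyond the shortest (Thm. 3). Optimality requires that the graph place no bound on the memory of the cause's mechanism. One further condition, on collider paths, makes this sufficient. Theorem 2 quantifies the loss from using the O-set in other graphs, and Thm. 4 treats nonparametric estimators.

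The **practical contribution** is a corrected O-set (Thm. 1). It borrows lag augmentation from Montiel Olea and Plagborg-Møller. Conditioning on the parents of both variables also underlies the tests of Runge et al. (2019). Proofs are in the Appendix.

### 1.1 Preliminaries and problem setting

There are finitely many observed processes $i$, with nodes $i_t$ for $t\in\mathbb Z$. The *time series graph* $\mathcal G$ is an acyclic directed mixed graph on these nodes that is invariant under the shift $T:i_t\mapsto i_{t+1}$. No directed edge points backwards in time. A *link* is an edge together with all its shifts. Parents, ancestors and descendants are denoted by $pa$, $an$ and $des$, and the last two include the node itself. A set $\mathbf A$ is *lag-closed* if $T^{-1}\mathbf A\subseteq\mathbf A$.

The cause is $X=x_0$ and the effect variable is $Y=y_\tau$. Let $\delta(i,j)$ be the smallest total lag of a directed path from process $i$ to process $j$. We call
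$$d=\tau-\delta(x,y)\ge0$$
the *excess lag*. We will use the sets
$$\mathbf K=(des(X)\cap an(Y))\setminus\{X\},\qquad \mathbf{forb}=\{X\}\cup des(\mathbf K),\qquad \mathbf{Adj}=an(Y)\setminus\mathbf{forb},$$
and the set $\mathbf H$ of all non-descendants of $X$. A possibly infinite set $\mathbf Z$ is *valid* if it avoids $\mathbf{forb}$ and blocks all non-causal paths from $X$ to $Y$ (Shpitser et al., 2010; Perković et al., 2018).

**Assumptions 1** (General setting).

- (a) Every process has the autodependency link $i_{t-1}\to i_t$.
- (b) Hidden drivers are autocorrelated too. Formally, some pairs of processes are *confounded*, and a process confounded with another is confounded with itself. Two distinct nodes are joined by $\leftrightarrow$ exactly when their processes are confounded.
- (c) $x\neq y$, and the only directed path from $x_0$ to $x_1$ is the autodependency edge.
- (d) $pa(X)$ is either finite or lag-closed.

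The path condition in (c) is automatic if all directed links have positive lag. Feedback between processes is allowed. Part (d) covers graphs of finite order, and also graphs that specify which processes influence which without bounding the lags.

A *model* assigns coefficients to the directed links and Gaussian noise covariances to the bidirected links, with only finitely many nonzero. The autoregression must be stable and the noise spectral density positive definite. Write $\langle\cdot,\cdot\rangle$ for covariance. Let $\varepsilon_k$ be the noise term of $x_k$, and $\omega$ its variance.

Let $r_{\mathbf Z}$ be the residual of $X$ on $\mathbf Z$, and $e_{\mathbf Z}$ the residual of $Y$ on $X$ and $\mathbf Z$. Put $a_{\mathbf Z}=r_{\mathbf Z}/\|r_{\mathbf Z}\|^2$. The least squares coefficient of $X$ has influence function $\psi_{\mathbf Z}=a_{\mathbf Z}e_{\mathbf Z}$. The long-run covariance of two products of Gaussian variables is
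$$\Lambda(ae,a'e')=\sum_{k\in\mathbb Z}\Big[\langle a,T^ka'\rangle\langle e,T^ke'\rangle+\langle a,T^ke'\rangle\langle e,T^ka'\rangle\Big].\tag{1}$$

Define $\mathcal V(\mathbf Z)=\Lambda(\psi_{\mathbf Z},\psi_{\mathbf Z})$. For finite $\mathbf Z$ this is the asymptotic variance of least squares on one trajectory, by Bartlett's formula (Brockwell and Davis, 1991). For infinite $\mathbf Z$ we use the same expression.

**Definition 1** (Graphical optimality). A valid set $\mathbf Z$ is *optimal* if $\mathcal V(\mathbf Z)\le\mathcal V(\mathbf Z')$ for all valid $\mathbf Z'$ and all models. *Graphical optimality holds* if such a set exists.

## 2 Optimal adjustment sets

### 2.1 Information-theoretic characterization

With independent samples only the term $k=0$ of (1) appears. The variance is then
$$\frac{\mathrm{Var}(Y\mid X,\mathbf Z)}{\mathrm{Var}(X\mid\mathbf Z)}=e^{2\{h(Y|X,\mathbf Z)-h(X|\mathbf Z)\}},\tag{2}$$
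where $h$ denotes entropy. Minimizing (2) is the same as maximizing Runge's adjustment information.

In a time series there is a second term. Let $\beta_k$ be the total effect of $x_k$ on $Y$, and put
$$\xi=\sum_{k=1}^d\beta_k\,\varepsilon_{-k}.$$
Thus $\xi$ weights the *past* noise of the cause by the effects of its *future* values. Let $\widehat Y$ be the projection of $Y$ on $\mathbf H$, and $f_{\mathbf Z}$ the residual of $\widehat Y$ on $\mathbf Z$.

**Lemma 1** (Variance decomposition). Suppose that $x$ is unconfounded, and that $\mathbf Z\subseteq\mathbf H$ contains all parents of $X$ with nonzero coefficient. Then
$$\omega\,\mathcal V(\mathbf Z)=\mathrm{Var}(Y\mid X,\mathbf Z)+2\langle f_{\mathbf Z},\xi\rangle=\omega\,\mathcal V(\mathbf H)+\|f_{\mathbf Z}\|^2+2\langle f_{\mathbf Z},\xi\rangle .\tag{3}$$

*Proof.* Here $a_{\mathbf Z}=\varepsilon_0/\omega$ and $e_{\mathbf Z}=e_{\mathbf H}+f_{\mathbf Z}$. The $\varepsilon_k$ are uncorrelated, so (1) gives
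$$\omega^2\mathcal V(\mathbf Z)=\omega\|e_{\mathbf Z}\|^2+2\sum_{k\ge1}\langle e_{\mathbf Z},\varepsilon_k\rangle\langle e_{\mathbf Z},\varepsilon_{-k}\rangle .$$
For $k\ge1$ the first factor is $\omega\beta_k$, which vanishes for $k>d$. The second is $\langle f_{\mathbf Z},\varepsilon_{-k}\rangle$, because $\varepsilon_{-k}$ lies in the span of $\mathbf H$. Finally, $f_{\mathbf H}=0$. $\square$

Leaving part of $Y$ unexplained therefore has a quadratic cost, but it also contributes a linear term of either sign. Adjustment information sees only the cost.

### 2.2 Definition of the lag-augmented O-set

Let $\mathbf C$ consist of the nodes of $\mathbf H$ joined to a node of $\mathbf K$ by a bidirected path whose interior lies in $\mathbf H$. When $x$ is unconfounded, Runge's O-set is
$$\mathbf O=\big(\mathbf C\cup pa(\mathbf K\cup\mathbf C)\big)\setminus\mathbf{forb}.$$

**Definition 2** (Lag augmentation). Let $\mathbf L=pa(x_0)\cup pa(x_{-1})\cup\dots\cup pa(x_{-d})$. A set $\mathbf Z$ is *lag-augmented* if $\mathbf L\subseteq\mathbf Z\subseteq\mathbf H$. The *lag-augmented O-set* is $\mathbf O^+=\mathbf O\cup\mathbf L$.

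**Theorem 1** (Validity and optimality among lag-augmented sets). Under Assumptions 1, let $d\ge1$. A valid set exists if and only if $x$ is unconfounded. In that case every lag-augmented set $\mathbf Z$ is valid, has variance (2), and satisfies $\mathcal V(\mathbf O^+)\le\mathcal V(\mathbf Z)$ in every model. In particular, $\mathcal V(\mathbf O^+)\le\mathcal V(\mathbf{Adj})$.

Without augmentation the last guarantee is lost.

**Theorem 2** (O-set vs. Adjust-set). Fix $d\ge1$. Over all graphs without confounding that satisfy Assumptions 1, and over all models,
$$\frac{d+2}{4}\ \le\ \sup\frac{\mathcal V(\mathbf O)}{\mathcal V(\mathbf{Adj})}\ \le\ \frac{(1+\sqrt{d+2})^2}{4}.$$

### 2.3 Graphical optimality

Three examples show how optimality can fail.

**Example A** (A parent of the cause helps). Let $x_t=\alpha x_{t-1}+\varepsilon_t$ and $y_t=\rho y_{t-1}+bx_{t-1}+\text{noise}$. Then $\mathbf O=\{y_0\}$. As $b\to0$,
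$$\frac{\mathcal V(\mathbf O)}{\mathcal V(\mathbf{Adj})}\to(1-\alpha^2)\Big[1+2\sum_{k=1}^{\tau-1}(\alpha\rho)^k\,\frac{1-\rho^{2(\tau-k)}}{1-\rho^{2\tau}}\Big].$$
For $\alpha=0.6$, $\rho=0.9$ and $\tau=10$ this is about $2.0$, whereas (2) predicts $0.64$. For $\rho=0$ the O-set is the better one.

**Example B** (A predictor of the outcome harms). Add the link $x_{t-2}\to y_t$ with coefficient $b'$, and take $\tau=2$. Now $\mathbf O=\{x_{-1},y_0\}$. By Lemma 1, dropping $y_0$ changes $\omega\mathcal V$ by
$$\rho^4\,\mathrm{Var}(y_0\mid x_{-1})-2\rho^2\alpha b\,\mathrm{Cov}(y_0,x_{-2}\mid x_{-1}).$$
This is negative if $\alpha bb'>0$ and $\rho\ne0$ is small.

**Example C** (A descendant of the cause helps). Let the autodependencies and the links $x\to y$ and $x\to u\to w$ be present at all positive lags. Let $w$ and $y$ be confounded. Then $\mathbf H\cup\{u_1,w_2\}$ is valid. Compared with $\mathbf H$, it can explain more of $Y$ but also more of $X$. This is the trade-off of Runge's Example F.

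**Theorem 3** (Necessary and sufficient graphical conditions). Under Assumptions 1, let $d\ge1$ and suppose that a valid set exists. Graphical optimality holds if and only if both of the following conditions hold.

- **(I)** $pa(X)$ is lag-closed.
- **(II)** There is no path $U\leftrightarrow C_1\leftrightarrow\dots\leftrightarrow C_r\leftrightarrow M$, with $r\ge0$, $U\in des(X)$ and $M\in\mathbf K$, such that some valid set contains $U,C_1,\dots,C_r$.

In that case $\mathbf O=\mathbf O^+$ is optimal.

Condition (II) is the counterpart of Runge's condition on N-nodes, and it excludes Example C. Condition (I) excludes Examples A and B and has no counterpart for independent samples. A finite nonempty set is never lag-closed, which gives the following.

**Corollary 1** (Finite order). Under Assumptions 1, if $X$ has finitely many parents, then no optimal adjustment set exists at any lag $\tau>\delta(x,y)$.

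The shortest lag has to be excluded here.

**Proposition 1** (Shortest lag). Under Assumptions 1, suppose that $d=0$ and that there is no confounding. Then $\mathbf O$ is optimal if $\mathbf K=\{Y\}$, or if $T^{-1}(\mathbf O\cup\{X\})\subseteq\mathbf O$.

For the usual graphs of vector autoregressions this leads to a classification at all lags.

**Corollary 2** (Vector autoregressions). Under Assumptions 1, suppose that there is no confounding. Suppose also that whenever a process acts directly on itself or on another process, it does so at exactly the lags $1,\dots,p$, for a common $p\le\infty$. Then graphical optimality holds if and only if $\tau=1$ or $p=\infty$.

### 2.4 Applicable estimator class

For independent samples, the same graphical conditions govern adjustment information and nonparametric variance (Kim et al., 2026). In time series the linear and nonparametric cases separate.

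For binary $X$, let $\mathcal V^{\rm np}(\mathbf Z)$ be the long-run variance of the nonparametric influence function of the adjusted mean difference. For finite $\mathbf Z$ and the finite-valued processes used below, this is the asymptotic variance of the stratified difference in means.

**Theorem 4** (Nonparametric estimators). Under Assumptions 1, let $d\ge0$ and let $x$ be unconfounded. For every valid $\mathbf Z$ and every $c>0$, there are a valid $\mathbf Z'$ and a stationary finite-valued structural model consistent with $\mathcal G$ such that
$$\mathcal V^{\rm np}(\mathbf Z)>c\,\mathcal V^{\rm np}(\mathbf Z').$$
The $x_t$ can be taken to be independent fair coins.

## 3 Discussion and Conclusions

The **theoretical results** contrast with Runge's finding that 93% of his random configurations admit an optimal set. Under Assumptions 1, no graph of finite order admits one beyond the shortest lag. The counterexamples set many parameters to zero, but their inequalities are strict and survive small perturbations.

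In **practice**, $\mathbf O^+$ keeps the guarantees that motivated the O-set: validity, formula (2), and superiority over the Adjust-set. In a graph of finite order it adds only finitely many variables. Other sets can beat it, and by Corollary 1 finding the best one requires information beyond the graph.

There are **limitations**. At the shortest lag the linear case is settled only for the graphs of Prop. 1 and Cor. 2. Conditional effects, and feedback that returns to the cause within one time step, are not treated. All comparisons are asymptotic. Infinite sets must be truncated in applications, and the finite-sample cost of extra regressors is not analyzed.

## Appendix A Preliminaries

We use four facts.

**(F1)** By Assumption 1(a), $i_t\in des(X)$ if and only if $t\ge\delta(x,i)$. Likewise $i_t\in an(Y)$ if and only if $t\le\tau-\delta(i,y)$. Hence $x_1,\dots,x_d\in\mathbf K$, and no process has more than $d+1$ nodes in $\mathbf K$. The latest non-forbidden node of $y$ is $Y^\circ=y_{\tau-d-1}$. Starting from the last $\mathbf K$-node of a process, a directed path of smallest lag to $y$ ends at $Y$ and visits only last $\mathbf K$-nodes, in distinct processes.

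**(F2)** If $x$ is unconfounded, every $\mathbf Z$ with $pa(X)\subseteq\mathbf Z\subseteq\mathbf H$ is valid, by the back-door criterion. If $M\in\mathbf K$, then $T^{-1}M\notin pa(X)$. Otherwise we would have $M\to x_1$, contrary to Assumption 1(c).

**(F3)** A valid set $\mathbf Z$ remains valid when non-forbidden nodes of $an(\mathbf Z\cup\{Y\})$ are added. For sets avoiding $\mathbf{forb}$, validity is m-separation in the proper back-door graph (van der Zander et al., 2019). This is ordinary separation in the augmented graph on $an(\mathbf Z\cup\{Y\})$ (Richardson, 2003), and that graph does not change. The proofs of these equivalences involve only finite paths, so they apply to $\mathcal G$.

**(F4)** For each $\mathbf Z$, the variance $\mathcal V(\mathbf Z)$ is finite and analytic in any finite collection of parameters. Indeed, the covariance matrix of all nodes is a bounded operator with bounded inverse, and its entries decay exponentially. Matrices with entries $O((1+|s-t|)^{-3})$ form a Banach algebra that contains every bounded inverse of its elements (Jaffard, 1990). The claim follows by inverting principal submatrices in this algebra.

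Moreover, let $B$ and $\Omega$ be the coefficient matrix and the noise covariance matrix, restricted to an ancestral set. The inverse covariance of that set is $(I-B)^\top\Omega^{-1}(I-B)$, which vanishes off the augmented graph. So, as in finite graphs, m-separation implies zero partial covariance, and regression with a valid set returns the total effect.

Non-optimality will often follow from an elementary observation.

**Lemma 2** (Crossing). Let $g_*,g_1,g_2$ be differentiable and equal at $0$. If $g_*\le\min(g_1,g_2)$ near $0$, then $g_1'(0)=g_2'(0)$.

*Proof.* Each $g_i-g_*$ has a local minimum at $0$. $\square$

In the models constructed below, noise variances equal one and parameters that are not mentioned equal zero.

## Appendix B Proofs

### B.1 Proof of Theorem 1

If $x$ is confounded, the path $X\leftrightarrow x_1\to\dots\to Y$ has only forbidden interior nodes and cannot be blocked. Otherwise lag-augmented sets are valid by (F2).

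The span of a lag-augmented set contains $\xi$, so the last term of (3) vanishes. This gives (2) and $\mathcal V(\mathbf Z)\ge\mathcal V(\mathbf H)$.

Now $Y$ is a linear combination of $X$, nodes of $pa(\mathbf K)\setminus\mathbf{forb}$, and noise terms of $\mathbf K$. The set $\mathbf H\cup\{X\}$ is ancestral, so it has the same closed span as its noise terms. The projection of the noise of $\mathbf K$ on this span involves only noise terms of $\mathbf C$, and these lie in the span of $\mathbf O$. Hence $e_{\mathbf O^+}=e_{\mathbf H}$ and $\mathcal V(\mathbf O^+)=\mathcal V(\mathbf H)$. Finally, $\mathbf{Adj}$ is lag-augmented. $\square$

### B.2 Proof of Theorem 2

Put $m=d+1$. Both sets have the same residual $e$, a combination of the noise terms of $\mathbf K$. Write $\gamma_k=\langle e,T^ke\rangle$ and
$$q(U)=\sum_k\gamma_k\langle U,T^kU\rangle .$$
Each process has at most $m$ nodes in $\mathbf K$. By Cauchy–Schwarz, $0\le\sum_k\gamma_k\cos(k\lambda)\le m\gamma_0$ at every frequency $\lambda$. Therefore $0\le q(U)\le m\gamma_0\|U\|^2$.

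Write $r_{\mathbf O}=\varepsilon_0+z$ with $z$ in the span of $\mathbf H$, and put $w=\omega/\|r_{\mathbf O}\|^2$. Since $\langle r_{\mathbf O},T^ke\rangle=0$ for $k\ge0$, the second product in (1) vanishes for every $k$. So $\mathcal V(\mathbf O)=q(r_{\mathbf O})/\|r_{\mathbf O}\|^4$, while $\mathcal V(\mathbf{Adj})=\gamma_0/\omega$.

Using $q(\varepsilon_0)=\gamma_0\omega$ and the triangle inequality for $\sqrt q$,
$$\frac{\mathcal V(\mathbf O)}{\mathcal V(\mathbf{Adj})}\le\Big(w+\sqrt{mw(1-w)}\Big)^2\le\frac{(1+\sqrt{m+1})^2}{4}.$$

For the lower bound, take links $u\to x\to y$ at lag one, autodependencies of $u$ at lags $1,\dots,m$, and $\tau=m$. Then $\mathbf O=\{y_0,u_0,\dots,u_{d-1}\}$. Let $y$ be a first-order autoregression whose coefficient tends to one. Let $(1-sT^{-1})^mu_t$ be white noise, with $s\uparrow1$. Choose the coefficient of $u\to x$ so that $w=1/2$.

The variable $z$ is a filter of $u$ of degree at most $m-1$. Normalize its coefficient vector to length one. Its spectral mass away from frequency zero then stays bounded. Its total mass diverges, by compactness and Fatou's lemma, because no nonzero polynomial of that degree cancels a pole of order $m$. Thus $q(z)/(\gamma_0\|z\|^2)\to m$.

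The processes $\varepsilon$ and $u$ are independent, so the variance ratio tends to $w(w+m(1-w))=(m+1)/4$. $\square$

### B.3 Proof of Theorem 3

By Thm. 1, $x$ is unconfounded. If (I) holds, every parent of $X$ is also a parent of $x_1\in\mathbf K$. In that case $\mathbf O$ and every valid set contain $pa(X)=\mathbf L$.

**"if".** Let $\mathbf Z$ be valid. Put $\overline{\mathbf Z}=an(\mathbf Z\cup\{Y\})\setminus\mathbf{forb}$, which is valid by (F3), and put $\mathbf Z'=\overline{\mathbf Z}\cap\mathbf H$.

By (II), every node joined to $\mathbf K$ by a bidirected path within $\overline{\mathbf Z}$ lies in $\mathbf Z'$. The projection argument of B.1, applied to the ancestral set $\overline{\mathbf Z}\cup\{X\}$, gives $e_{\mathbf Z'}=e_{\overline{\mathbf Z}}$. Call this residual $e'$. Then
$$\omega\Lambda(\psi_{\mathbf Z},\psi_{\mathbf Z'})=\sum_k\Big[\langle a_{\mathbf Z},\varepsilon_k\rangle\langle e_{\mathbf Z},T^ke'\rangle+\langle a_{\mathbf Z},T^ke'\rangle\langle e_{\mathbf Z},\varepsilon_k\rangle\Big].$$

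- For $k<0$, the noise $\varepsilon_k$ lies in the span of $pa(X)\subseteq\mathbf Z$. Both products vanish.
- For $k>0$, the node $x_k$ is not an ancestor of $\mathbf Z\cup\{X\}$, so $\langle a_{\mathbf Z},\varepsilon_k\rangle=0$. Also $\mathbf Z\cup\{X\}\subseteq T^k\overline{\mathbf Z}$, so $\langle a_{\mathbf Z},T^ke'\rangle=0$.
- The term $k=0$ equals $\langle e_{\mathbf Z},e'\rangle=\|e'\|^2$.

Hence $\Lambda(\psi_{\mathbf Z},\psi_{\mathbf Z'})=\mathcal V(\mathbf Z')$. Cauchy–Schwarz gives $\mathcal V(\mathbf Z)\ge\mathcal V(\mathbf Z')$, and Thm. 1 gives $\mathcal V(\mathbf Z')\ge\mathcal V(\mathbf O^+)$.

**"only if".** Let $\mathbf Z^*$ be optimal.

**Step 1: $\mathbf Z^*\subseteq\mathbf H$.** Suppose that $U\in\mathbf Z^*$ descends from $X$. It is the earliest descendant of $X$ in its process, since later ones descend from $x_1\in\mathbf K$. Give coefficient one to the links of a directed path from $X$ to $U$. This path avoids the process $y$, because $U$ is not forbidden.

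Then $y$ is independent white noise, and
$$\mathcal V(\mathbf Z^*)=1/\mathrm{Var}(X\mid\mathbf Z^*)>1=\mathcal V(\mathbf H).$$
This contradicts optimality.

**Step 2: if (I) holds, so does (II).** Suppose that a valid $\mathbf Z$ contains the nodes of a path as in (II). The process of $U$ has no node in $\mathbf K$.

Follow the path until it first reaches a process that meets $\mathbf K$, and erase loops in the sequence of processes. By Assumption 1(b), we obtain a bidirected path through distinct processes from $U$ to a last $\mathbf K$-node $M'$, with interior in $\mathbf Z$. Give its links small nonzero covariances. Give coefficient one to the links of a directed path from $M'$ to $Y$.

The nodes of $\mathbf Z\setminus\mathbf H$ have no parents with nonzero coefficient, so $a_{\mathbf Z}=\varepsilon_0$. The past noise of $x$ lies in the span of $\mathbf Z$. Hence $\mathcal V(\mathbf Z)=\mathrm{Var}(Y\mid X,\mathbf Z)$.

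The only predictable part of $Y$ is the noise of $M'$. The covariance matrix along the bidirected path is tridiagonal, and its inverse has a nonzero corner entry. So $U$ strictly improves the prediction of $M'$ given the interior nodes. Since $U\notin\mathbf H$, we get $\mathcal V(\mathbf Z)<\mathcal V(\mathbf H)$. But $\mathcal V(\mathbf H)\le\mathcal V(\mathbf Z^*)$ by Step 1 and Thm. 1, a contrad.

It remains to derive a contradiction when $pa(X)$ is finite. Choose $p\ge1$ such that
$$x_{-1},\dots,x_{-p}\in pa(X),\qquad W:=x_{-p-1}\notin pa(X).$$
Every valid set contains $x_{-1},\dots,x_{-p+1}$, since these are common parents of $X$ and $x_1$. Let $\alpha_1,\dots,\alpha_p$ be the coefficients of the first $p$ autodependencies of $x$.

**Step 3: every valid set contains $x_{-p}$.** Suppose that a valid $\mathbf Z$ omits it. By (F3) we may assume $Y^\circ\in\mathbf Z$. Let $x$ be an autoregression with coefficients $\alpha$. Let $y$ be an independent first-order autoregression with coefficient $\rho\neq0$.

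At $\alpha=0$ the variance of a valid set is the residual variance of $Y$. So optimality forces $Y^\circ\in\mathbf Z^*$. The three sets $\mathbf Z^*,\mathbf Z,\mathbf H$ therefore have the same residual $e$ for all $\alpha$. Its autocovariances are $\gamma_k=\rho^k(1+O(\rho^2))$ for $0\le k\le d$, and zero for $k>d$.

At $\alpha_p=0$ all three sets have $a=\varepsilon_0$, and hence equal variance. The variance of $\mathbf H$ does not depend on $\alpha_p$. Let $R$ be the residual of $x_{-p}$ on $\mathbf Z$ at $\alpha_p=0$. Then $a_{\mathbf Z}=\varepsilon_0+\alpha_pR+O(\alpha_p^2)$, so
$$\frac{\partial\mathcal V(\mathbf Z)}{\partial\alpha_p}\Big|_{\alpha_p=0}=2\sum_{k=1}^d\gamma_k\langle R,\varepsilon_{-k}\rangle .$$
Here $\langle R,\varepsilon_{-1}\rangle$ equals $\|R\|^2$ if $p=1$, and $-\alpha_{p-1}\|R\|^2$ if $p\ge2$. In the second case choose $\alpha_{p-1}\neq0$. The derivative is then nonzero for small $\rho$, contradicting Lemma 2.

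**Step 4: there is a path**
$$x_{-p}\to C_1\leftrightarrow\dots\leftrightarrow C_r\leftrightarrow M,\qquad C_i\in\mathbf H,\quad M\in\mathbf K,\tag{4}$$
where $r=0$ means $x_{-p}\to M$.

By Step 3, some non-causal path from $X$ to $Y$ is open given $\mathbf{Adj}\setminus\{x_{-p}\}$. It passes through $x_{-p}$, because $\mathbf{Adj}$ is valid. All its nodes are ancestors of $Y$. So its colliders lie in $\mathbf H$, and its other non-colliders lie in $\mathbf K$. Follow it from $x_{-p}$ towards $Y$ until the first node of $\mathbf K$. Since $x$ has no bidirected edges, this segment has the form (4).

**Step 5: a model in which the candidates tie.** Fix a directed path of smallest lag from $x$ to $y$. Call its processes, including $x$ and $y$, the *spine*. Give its links coefficient one, and give $x$ the coefficients $\alpha$. Then $Y$ equals $x_d$ plus noise terms of $\mathbf K$.

Consequently $\widehat Y$ lies in the span of $x_{-1},\dots,x_{-p}$. By Step 3 and Lemma 1, all valid subsets of $\mathbf H$ have the same variance.

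Let $\phi_n$ be the effect of $x_0$ on $x_n$, with $\phi_n=0$ for $n<0$. Then $\xi=\sum_{k=1}^d\phi_{d-k}\varepsilon_{-k}$. When $\xi$ is written as a combination of nodes of $x$, the coefficient of $W$ is
$$\xi_W=\phi_{d-p-1}-\sum_{\ell=1}^p\alpha_\ell\,\phi_{d-p-1+\ell}.$$
Assign degree $\ell$ to $\alpha_\ell$. The summands are then homogeneous of different degrees, and $\alpha_p\phi_{d-1}$ is not the zero polynomial. So we can fix small positive $\alpha_1,\dots,\alpha_p$ with $\xi_W\neq0$.

We now use (4) to perturb this model, so that a valid set omitting $W$ crosses $\mathbf H$.

**Step 6: the case $r=0$.** Let $j$ be the process of $M$, let $M'$ be its last $\mathbf K$-node, and put $M^-=T^{-1}M$. Then $W\to M^-$, which implies $M^-\neq X$. By (F2), $\mathbf Z=\mathbf H\setminus\{W,M^-\}$ is valid.

*(i) Either $j=x$, or $j$ is not on the spine.* If $j=x$, give the link $W\to M^-$ the coefficient $b$.

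Otherwise, follow $W\to M^-$, then the autodependency of $j$ up to $M'$, then a directed path towards $Y$ until it first meets the spine. Give the last link the coefficient $b$, and the others the coefficient $1/2$.

At $b=0$ the tie of Step 5 persists. Let $c_1$ and $c_2$ be the coefficients of $W$ and $M^-$ in $\widehat Y$, with $c_2=0$ if $M^-\notin\mathbf H$. These are sums over directed paths to $Y$ that leave $\mathbf H$ at their first step. They vanish at $b=0$. Their derivatives there are nonnegative and not both zero, because all other nonzero coefficients are positive.

Lemma 1 gives
$$\frac{\partial}{\partial b}\big[\mathcal V(\mathbf Z)-\mathcal V(\mathbf H)\big]_{b=0}=2\xi_W\big[c_1'\,\mathrm{Var}(W\mid\mathbf Z)+c_2'\,\mathrm{Cov}(M^-,W\mid\mathbf Z)\big].$$
If $M^-\in\mathbf H$, the covariance is positive. Indeed, at $b=0$ the two nodes have no common child through nonzero links, so their conditional precision matrix has off-diagonal entry $-1/2$. The derivative is therefore nonzero, contradicting Lemma 2.

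*(ii) $j\neq x$ is on the spine.* The link $W\to M^-$ has lag greater than $\delta(x,j)$, so it is not one of the links of Step 5. Give it the coefficient $b$, and give the autodependency of $j$ the coefficient $\rho>0$.

For some $n\ge1$, the variable $Y$ equals $\rho^nM^-$ plus a combination of $x_{-p},\dots,x_d$ and noise terms of $\mathbf K$. Lemma 1 gives, for every valid $\mathbf Z'\subseteq\mathbf H$,
$$\mathcal V(\mathbf Z')-\mathcal V(\mathbf H)=2\rho^ng_{\mathbf Z'}(b)+O(\rho^{n+1}),\qquad g_{\mathbf Z'}(b)=\mathrm{Cov}(M^-,\xi\mid\mathbf Z')\big|_{\rho=0}.$$
Letting $\rho\downarrow0$ yields $g_{\mathbf Z^*}\le\min(0,g_{\mathbf Z})$.

At $b=\rho=0$, the node $M^-$ belongs to a chain of successive noisy copies of some $x_k$ with $k\ge-1$. Given $x_{-1},\dots,x_{-p}$, this chain is independent of all nodes of $\mathbf H$ outside it. So $g_{\mathbf Z'}(0)=0$ for every $\mathbf Z'$.

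On the other hand, $g_{\mathbf Z}(b)=(\xi_W+O(b))\,\mathrm{Cov}(M^-,W\mid\mathbf Z)$. If $M^-\notin\mathbf H$, this covariance is $b\,\mathrm{Var}(W\mid\mathbf Z)$. If $M^-\in\mathbf H$, it is $b$ divided by the determinant of the conditional precision matrix of $(W,M^-)$. In both cases $g_{\mathbf Z}'(0)\ne0$, contradicting Lemma 2.

**Step 7: the case $r\ge1$.** Follow the processes of $C_1,\dots,C_r,M$ up to the first one that meets $\mathbf K$, and erase loops. This gives distinct processes $j_1,\dots,j_s$, none of which is $x$. Let $M'$ be the last $\mathbf K$-node of $j_s$.

By Assumption 1(b) there is a path
$$W\to T^{-1}C_1\leftrightarrow\dots\leftrightarrow M'$$
whose remaining nodes are one node of $\mathbf H$ from each of $j_2,\dots,j_{s-1}$. For $s\le2$ it has a single bidirected edge. If $j_s$ is not on the spine, continue from $M'$ along a directed path towards $Y$ until it first meets the spine. Call the whole path $\pi$.

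Add a small parameter to each link of $\pi$, and let $b$ be the parameter of the last link. At $b=0$ the tie of Step 5 persists. The only possible change to $Y$ occurs when $j_1$ is on the spine, and it adds a multiple of some $x_k$ with $k>-p$.

Take the valid set $\mathbf Z=\mathbf H\setminus\{W\}$, and let $c$ be the coefficient of $W$ in $\widehat Y$. Then $c=0$ at $b=0$, and
$$\mathcal V(\mathbf Z)-\mathcal V(\mathbf H)=(c^2+2c\,\xi_W)\,\mathrm{Var}(W\mid\mathbf Z).$$
Here $\xi_W$ remains nonzero when the added parameters are small.

All children of $W$ through nonzero links lie in $\mathbf H$. So $W$ enters $\widehat Y$ only through the predicted noise of the descendants $\mathbf D=des(X)$. Let $\mathbf t$ be the vector of their total effects on $Y$. Then
$$c=-\sum_{v\in\mathbf H}B_{vW}\big(\Omega_{\mathbf{HH}}^{-1}\,\Omega_{\mathbf{HD}}\,\mathbf t\big)_v .$$
Expanding the inverse about the identity writes $c$ as a signed sum over walks
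$$W\to\cdot\leftrightarrow\dots\leftrightarrow\cdot\to\dots\to Y$$
that leave $\mathbf H$ on their last bidirected edge.

Consider the monomial containing each added parameter exactly once. The processes $j_1,\dots,j_{s-1}$ have no nonzero outgoing directed links. A contributing walk must therefore use the added links in the order in which they occur on $\pi$. Their lags then determine its nodes, and from the end of $\pi$ it must follow the spine to $Y$. So this monomial has coefficient $\pm1$.

Hence $\partial c/\partial b\neq0$ at $b=0$ for suitable small values of the other parameters. This contradicts Lemma 2 and completes the proof. $\square$

### B.4 Proof of Proposition 1

It suffices to show that $\Lambda(\psi_{\mathbf Z},\psi_{\mathbf O})$ is the same for all valid $\mathbf Z$. Cauchy–Schwarz then gives optimality. Write $a=a_{\mathbf O}$ and $e=e_{\mathbf O}$.

Suppose first that $\mathbf K=\{Y\}$, so that $e$ is the noise of $Y$. Vary the coefficient of a link $P\to Y$. The derivative of any node $U$ is $\sum_k\langle U,T^ke\rangle T^kP/\|e\|^2$. By the normal equations, the regression coefficient of $X$ has derivative $\Lambda(\psi_{\mathbf Z},Pe)/\|e\|^2$. This equals the derivative of the total effect, so it does not depend on $\mathbf Z$. Since $a$ lies in the closed span of $pa(Y)$, the claim follows.

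Now suppose that $T^{-1}(\mathbf O\cup\{X\})\subseteq\mathbf O$. A valid set $\mathbf Z$ separates $X$ from $\mathbf O\setminus\mathbf Z$ (Henckel et al., 2022), so $a_{\mathbf Z}$ is orthogonal to $\mathbf O$. Consider the terms of (1).

- For $k<0$, both $T^ka$ and $T^ke$ lie in the span of $\mathbf O$.
- For $k>0$, the variable $T^ke$ consists of noise terms of nodes that are not ancestors of $\mathbf Z\cup\{X,Y\}$.

Only the term $k=0$ remains, and it equals $\|a\|^2\|e\|^2$. $\square$

### B.5 Proof of Corollary 2

Theorem 3 covers $d\ge1$. Proposition 1 covers $d=0$ with $\tau=1$ or $p=\infty$. So let $d=0$, $\tau\ge2$ and $p<\infty$, and use the two independent autoregressions of Step 3.

An optimal set must contain $Y^\circ=y_{\tau-1}$. Every valid set contains $x_{-1},\dots,x_{1-p}$, which are exactly the nodes of $x$ in $\mathbf O$. Hence an optimal set has variance at least $\|a_{\mathbf O}\|^2$.

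The set $\mathbf Z=(\mathbf O\cup pa(Y^\circ))\setminus\{Y^\circ\}$ is valid. Indeed, $\mathbf Z\cup\{Y^\circ\}$ is valid by (F3), and the only child of $Y^\circ$ in $an(Y)$ is $Y$. So a path in $an(Y)$ with non-collider $Y^\circ$ is blocked at a parent of $Y^\circ$.

Since $\delta(x,y)\ge2$, the sets $\mathbf Z$ and $\mathbf O$ have the same nodes of $x$. Therefore
$$\mathcal V(\mathbf Z)=(1+\rho^2)\|a_{\mathbf O}\|^2+2\rho\,\langle a_{\mathbf O},Ta_{\mathbf O}\rangle .$$
The expansion in Step 3 shows that the last covariance is nonzero for suitable $\alpha$. A small $\rho$ of the opposite sign gives $\mathcal V(\mathbf Z)<\|a_{\mathbf O}\|^2$. $\square$

### B.6 Proof of Theorem 4

Let the $x_t$ be independent uniform signs, copied without noise along a directed path of smallest lag to $y$. Let the processes off this path be constant.

At each time, $y$ draws a private uniform sign. Its state lists the last $d+2$ values of $x$ that it has received and its last $d+3$ private signs. Let $\kappa$ be the sign drawn at $Y^\circ$. Define the numerical value of $Y$, and by shifting that of every $y_t$, by one of
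$$\text{(A)}\quad Y=\kappa+\eta\,\zeta,\qquad\qquad\text{(B)}\quad Y=\kappa-X\,T^{-1}(X\kappa)+\eta\,\zeta .$$
Here $\zeta$ is an injective numerical code of the state, and $\eta>0$ is small. The value determines the state, so each $y_t$ is a function of its parents and its private sign. Both models are consistent with $\mathcal G$.

All nodes that depend on $X$ are forbidden, so $X$ is independent of every valid set. The influence function of the adjusted mean difference $\Delta$ therefore reduces to
$$\psi_{\mathbf Z}=2X\{Y-E(Y\mid\mathbf Z)\}-\Delta .$$
The only non-forbidden node that depends on $\kappa$ is $Y^\circ$. Up to a centered term of size $O(\eta)$ that involves finitely many signs, $\psi_{\mathbf Z}$ is given by the following table.

| | $Y^\circ\in\mathbf Z$ | $Y^\circ\notin\mathbf Z$ |
|---|---|---|
| Model (A) | $0$ | $2X\kappa$ |
| Model (B) | $-2\,T^{-1}(X\kappa)$ | $2X\kappa-2\,T^{-1}(X\kappa)$ |

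The off-diagonal entries have long-run variance $4$. The diagonal entries have long-run variance $0$, the lower one because its partial sums telescope.

By (F2), both $pa(X)$ and $pa(X)\cup\{Y^\circ\}$ are valid, and $Y^\circ\notin pa(X)$. If $Y^\circ\in\mathbf Z$, take model (B) and $\mathbf Z'=pa(X)$. Otherwise take model (A) and $\mathbf Z'=pa(X)\cup\{Y^\circ\}$. In both cases $\mathcal V^{\rm np}(\mathbf Z)=4+O(\eta)$ and $\mathcal V^{\rm np}(\mathbf Z')=O(\eta^2)$. $\square$
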